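\documentclass[12pt, reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm, right=2.5cm, top=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\lp}{\underline{P}}
\newcommand{\up}{\overline{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\ex}{\operatorname{ex}}

\title{What Dynamic Imprecise Probability Kinematics Forgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In dynamic imprecise probability kinematics (DIPK), an agent carries only a lower probability from one Jeffrey update to the next. We study what this costs in the long run. On a finite state space the updates converge, and the limit retains no dependence between two cells whose odds have travelled an infinite distance. For convex priors we prove a converse, event by event. For i.i.d.\ data we obtain a zero-one law governed by an explicit series. When the series diverges, sampling noise makes the limit rectangular, whatever the prior. If the weight on past beliefs tends to zero, the critical batch size at step $t$ is $(\log t)^2$. We also give a polynomial rate of forgetting, and a counterexample on a countable state space.
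\end{abstract}

\maketitle
\thispagestyle{empty}

\section{Introduction}\label{intro}

An agent who revises their beliefs many times has to decide what to store between revisions. Dynamic imprecise probability kinematics (DIPK), introduced by Caprio and Gong \cite{cg}, stores one number per event. The agent holds the core of a lower probability, applies a data-driven version of Jeffrey's rule to its extreme points, and records the lower probability of the results. The core of that lower probability is the input to the next step.

This paper asks whether it matters, in the long run, \emph{how often} the agent does so. For a single prior it does not: the conditional probabilities given the cells of the partition never change, and the probabilities of the cells tend to their true values. We show that for DIPK it does. Two agents with the same prior and the same data can disagree forever because one of them reads the data in larger batches. To our knowledge the question has not been raised before.

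\subsection{Passing to the core}

A set of priors can express dependence between cells. It may say, for instance, that an event can be unlikely given $E_1$, or unlikely given $E_2$, but not both. A lower probability records this through the events that meet both cells. Jeffrey's rule rescales the two cells by different factors, so after an update the constraint is no longer a bound on the probability of an event. Passing to the core replaces it by a slightly weaker constraint that is.

The loss in one step is of the order of the change in the odds of $E_1$ to $E_2$, and it is not refunded when the odds move back. One therefore expects the total loss to depend on the \emph{length} of the path of the odds. Relative frequencies converge, but along a path of infinite length.

\begin{example}\label{hospitals}
A patient is sent to one of $20$ hospitals, where a treatment succeeds or fails. The agent's initial beliefs are the $5\%$ contamination of the uniform distribution on these $40$ states, so success has probability in $[0.475,0.525]$. The data record only where earlier patients were sent, and the hospitals are in fact equally likely. If each prior is updated separately, the limiting interval for success is again $[0.475,0.525]$. Suppose instead that the agent uses DIPK, with a first batch in which all hospitals appear, then one observation at a time, and a weight on past beliefs that tends to zero. Then almost surely the interval tends to $[19/78,59/78]\approx[0.244,0.756]$. The computation is in Section \ref{contam}. \hfill$\triangle$
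\end{example}

\subsection{Main results}

We prove that DIPK on a finite state space converges. Its limit is a product over groups of cells, where two cells are in the same group when their odds have bounded variation (Theorem \ref{split}). This holds for every positive prior and every data sequence whose frequencies have positive limits. For convex priors the grouping is exact, and we determine the events at which the limit falls to the generalized Bayes bound (Theorem \ref{converse}). For i.i.d.\ data, either all cells are almost surely in one group or each is almost surely alone, and an explicit series in the batch sizes and weights decides which (Theorem \ref{zeroone}). The weights proposed in \cite{cg} lead to both cases (Corollary \ref{schedules}).

\subsection{Structure of the paper}

Section \ref{literature} reviews earlier work. Section \ref{setting} defines the recursion and states its convergence. Section \ref{limit} describes the limit along a fixed data sequence, and Section \ref{random} treats random data. Section \ref{examples} works out two examples, and Section \ref{concl} concludes. Proofs are collected in Appendix \ref{proofs}.

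\section{Related literature}\label{literature}

It is well known that a single update can lose information. In \cite{jaffray}, Jaffray shows that the lower envelope of the Bayesian conditionals of a belief function need not characterize the set of those conditionals. In \cite{chrisman}, Chrisman studies the resulting loss when lower probabilities are conditioned repeatedly, and proposes a richer representation that avoids it. These are the closest precedents for our question. They concern conditioning on events, which on a finite space can be informative only finitely often. Jeffrey updates can go on forever, so one can ask whether the losses add up to a complete one. Single Jeffrey updates of imprecise models are studied in \cite{marchetti,skulj,tabia}.

In \cite[Section 6]{cg}, a limit for DIPK is obtained by following each extreme point along its own trajectory, and in \cite{cm} an ergodic theory is built on that limit. The argument does not account for the extreme points that are created by passing to the core. In \cite[Section 7]{cg}, the updated lower probability is bounded in terms of generalized Bayes conditionals, and \cite[Section 10]{cg} conjectures that convexity, perhaps with further conditions, makes the bounds exact. We settle the asymptotic form of this question for the generalized Bayes bound (Remark \ref{bounds}).

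A general theory of iterated maps on credal sets is developed in \cite{fixed}. For time-varying monotone maps it traps trajectories between two envelopes, and gives a path-independent limit when the envelopes coalesce. Our limit depends on the prior and on the path, so it is not of that kind.

Rectangular sets of priors were introduced by Epstein and Schneider \cite{es} as a condition for dynamic consistency; see also the hull operation in \cite{gh}. There rectangularity is assumed or imposed. Here it is produced by the dynamics.

Finally, the growth of a set that is repeatedly transformed and enclosed in a polytope with fixed facet directions is the \emph{wrapping effect} of interval analysis \cite{moore,revol}. We borrow this point of view. We also use standard facts from parametric linear programming, which are recalled where they are needed.

\section{Updating through the core}\label{setting}

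\subsection{Concepts}

Let $\Omega$ be finite, and let $\mathcal E=\{E_1,\dots,E_m\}$, $m\ge2$, be a partition into nonempty cells. For $A\subset\Omega$ and $I\subset\{1,\dots,m\}$, write $A_j=A\cap E_j$, $E_I=\bigcup_{j\in I}E_j$ and $A_I=A\cap E_I$.

A \emph{lower probability} $\lp$ is the lower envelope of a nonempty set of probability measures, and $\up(A)=1-\lp(A^c)$. Its \emph{core} is the polytope of probability measures $P$ with $P(A)\ge\lp(A)$ for all $A$. It is \emph{convex} if $\lp(A\cup B)+\lp(A\cap B)\ge\lp(A)+\lp(B)$ for all $A,B$. Its generalized Bayes conditional is $\lp^B(A\mid E_j)=\min_{P\in\core(\lp)}P(A\mid E_j)$.

Let $\Pi$ be a partition of $\{1,\dots,m\}$. A set $\K$ of probability measures \emph{splits along} $\Pi$ if, for any choice of $P^I\in\K$, $I\in\Pi$, the measure $A\mapsto\sum_{I\in\Pi}P^I(A_I)$ belongs to $\K$. We call $\K$ \emph{rectangular} if it splits along the partition into singletons. This is the notion of \cite{es}, with a precise marginal on $\mathcal E$. The \emph{gap}
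\[
d(A):=\lp(A)-\sum_{j=1}^m\lp(A_j)\ge0
\]
measures the dependence between cells that $\lp$ records at $A$. Directly from the definitions, $\core(\lp)$ is rectangular if and only if all gaps vanish.

A sequence $(y_t)$ of numbers or vectors has \emph{bounded variation}, or \emph{is BV}, if $\sum_t\|y_t-y_{t-1}\|<\infty$. We ignore finitely many undefined terms. Sums and products of BV sequences are BV, and so are quotients whose denominator has a nonzero limit.

\subsection{The recursion}

Fix weights $\beta_t\in[0,1]$ and probability vectors $e_t\in\R^m$, $t\ge1$. In Section \ref{random}, $e_t$ will be the vector of relative frequencies. The update of a single measure is
\begin{equation}\label{T}
T_tP:=\sum_{j=1}^m\big[\beta_tP(E_j)+(1-\beta_t)e_{t,j}\big]\,P(\cdot\mid E_j).
\end{equation}
Starting from a lower probability $\lp_0$ and $\K_0=\core(\lp_0)$, DIPK puts
\begin{equation}\label{rec}
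\lp_t(A):=\min_{P\in\ex\K_{t-1}}T_tP(A),\qquad \K_t:=\core(\lp_t),
\end{equation}
where $\ex$ denotes the set of extreme points. We write $d_t$ for the gap of $\lp_t$. In this section and the next we assume the following.
\begin{itemize}
\item[(A1)] $\lp_0(\{\omega\})>0$ for all $\omega\in\Omega$.
\item[(A2)] $\sum_t(1-\beta_t)=\infty$.
\item[(A3)] Each $e_t$ has positive entries, and $e_t\to q$, where $q$ has positive entries.
\end{itemize}
Assumption (A1) is also made in \cite{cg}, and (A2) says that the agent keeps learning from the data.

\begin{remark}
In \cite[Section 6]{cg}, the updated beliefs are described both as the core of $\lp_t$ and as the convex hull of the updated extreme points. The two sets differ in general. In the soccer example of \cite[Section 9.2]{cg}, the hull has four vertices, while the core, which is the set drawn there, has six. We follow the core, since that is what allows the agent to store only a lower probability. All our statements and proofs remain valid if the minimum in \eqref{rec} is taken over the whole of $\K_{t-1}$.
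\end{remark}

Wrapping effects often cause exponential growth. Here the enlargement stays under control.

\begin{proposition}\label{conv}
The sequence $(\lp_t)$ converges to a lower probability $\lp_\infty$, and $\K_t\to\K_\infty:=\core(\lp_\infty)$ in the Hausdorff metric. Every $P\in\K_\infty$ has $P(E_j)=q_j$ for all $j$, and
\[
\lp_\infty(A)\ge\sum_{j=1}^m q_j\,\frac{\lp_0(A_j)}{\up_0(E_j)}\qquad\text{for all }A\subset\Omega.
\]
\end{proposition}

\section{Behavior of the limit}\label{limit}

Take any probability vector $p_0$ with positive entries, and define the \emph{marginal path}
\begin{equation}\label{path}
p_t:=\beta_tp_{t-1}+(1-\beta_t)e_t .
\end{equation}
These are the cell probabilities of a precise agent who sees the same data. We write
\[
i\sim j\quad\text{if the odds }p_{t,i}/p_{t,j}\text{ have bounded variation.}
\]
This is an equivalence relation, and it does not depend on $p_0$ (Lemma \ref{basic}).

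\begin{theorem}\label{split}
The limit $\K_\infty$ splits along the classes of $\sim$. In particular, if the odds of every two distinct cells have unbounded variation, then $\K_\infty$ is rectangular.
\end{theorem}

To identify the limit and to prove a converse, we use the following condition.
\begin{itemize}
\item[(C)] For every $j$ and every $A\subset E_j$, some $P\in\K_0$ satisfies both $P(A)=\lp_0(A)$ and $P(E_j\setminus A)=\up_0(E_j\setminus A)$.
\end{itemize}
It holds if all elements of $\K_0$ agree on $\mathcal E$. It also holds if $\lp_0$ is convex. Indeed, a convex lower probability agrees on any given chain of events with some element of its core \cite{shapley}, and we can take the chain $A\subset A\cup E_j^c$. Define
\[
\underline L(A):=\sum_{j=1}^mq_j\,\lp_0^B(A\mid E_j),\qquad
\underline J(A):=\min_{P\in\K_0}\sum_{j=1}^mq_j\,P(A\mid E_j).
\]
Here $\underline J$ is the limit for an agent who updates every prior separately. The smaller quantity $\underline L$ allows a different prior to be used in each cell.

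\begin{theorem}\label{converse}
Assume \emph{(C)}, and let $A\subset\Omega$.
\begin{itemize}
\item[(a)] For all $j$ and all $t\le\infty$, $\lp_t^B(A\mid E_j)=\lp_0^B(A\mid E_j)$. Hence $\lp_\infty(A)=\underline L(A)+d_\infty(A)$.
\item[(b)] We have $\lp_\infty(A)=\underline L(A)$ if and only if, for each class $I$ of $\sim$, some $P\in\K_0$ satisfies $P(A\mid E_j)=\lp_0^B(A\mid E_j)$ for all $j\in I$.
\end{itemize}
\end{theorem}

Thus the conditional lower probabilities within each cell are kept exactly, and dependence between classes is erased. Within a class, if the prior rules out that the worst cases for $A$ occur together, then so does the limit.

The framework of \cite{cg} allows a countable $\Omega$. Theorem \ref{split} does not extend to that case.

\begin{proposition}\label{countable}
There are a countable $\Omega$, a partition into two cells and a lower probability satisfying \emph{(A1)} and \emph{(C)} with the following property. For all $(\beta_t)$ and $(e_t)$ satisfying \emph{(A2)} and \emph{(A3)}, the sets $\K_t$ converge to a set that is not rectangular.
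\end{proposition}

\section{Random data}\label{random}

Let $E_j=X^{-1}(j)$, and let the observations $x_1,x_2,\ldots$ of $X$ be i.i.d.\ with a law $q$ that has positive entries. The agent updates after $n_1<n_2<\cdots$ observations. The sequences $(n_t)$ and $(\beta_t)$ are deterministic, and we assume (A1) and (A2). Let $\hat q_t$ be the vector of relative frequencies among $x_1,\dots,x_{n_t}$, and let $\tau$ be the first $t$ at which all its entries are positive.

Before time $\tau$, the procedure of \cite{cg} merges the unobserved cells into one. It gives positive empirical mass to each nonempty cell, so these steps preserve (A1). From time $\tau$ on, the procedure is \eqref{T}--\eqref{rec} with $e_t=\hat q_t$. Almost surely $\tau<\infty$ and $\hat q_t\to q$, so Proposition \ref{conv} and Theorem \ref{split} apply to the recursion started from $\K_{\tau-1}$.

For $t\ge2$, with empty products equal to $1$, put
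\[
\gamma_t:=\sqrt{\frac1{n_{t-1}}-\frac1{n_t}},\qquad
\sigma_t:=(1-\beta_t)\bigg(\sum_{k=2}^t\gamma_k^2\prod_{l=k}^{t-1}\beta_l^2\bigg)^{1/2},\qquad
S:=\sum_{t\ge2}\sigma_t .
\]

\begin{theorem}\label{zeroone}
If $S<\infty$, then almost surely $i\sim j$ for all $i,j$. If $S=\infty$, then almost surely $i\not\sim j$ for all $i\ne j$, and so $\K_\infty$ is rectangular for every prior.
\end{theorem}

Combining this with Theorem \ref{converse} gives a dichotomy.

\begin{corollary}\label{dichotomy}
Let $\lp_0$ be convex, or more generally satisfy \emph{(C)}. The following hold almost surely on the event that the first batch contains every value of $X$.
\begin{itemize}
\item[(a)] If $S=\infty$, then $\lp_\infty=\underline L$.
\item[(b)] If $S<\infty$, then $\lp_\infty(A)=\underline L(A)$ exactly for those $A$ with $\underline J(A)=\underline L(A)$.
\end{itemize}
\end{corollary}

The examples of \cite[Section 9]{cg} use $\beta_t=1/n_t$ and $\beta_t=1/\log(n_t+1)$, while \cite[Section 5]{cg} proposes weights based on a confidence index. The criterion is easy to evaluate for all of these.

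\begin{corollary}\label{schedules}
\emph{(a)} If $\limsup_t\beta_t<1$, then $S=\infty$ if and only if $\sum_t\gamma_t=\infty$. If moreover $n_t-n_{t-1}\asymp(\log t)^a$ with $a\ge0$, this happens if and only if $a\le2$.

\emph{(b)} If $\beta_t=C_{t-1}/C_t$, where $C_0>0$ and $C_t=C_0+n_t$, then \emph{(A2)} holds and $S<\infty$, for every sequence $(n_t)$.
\end{corollary}

So with weights that tend to zero, no fixed batch size prevents the loss, however large it is. With the confidence index, even batches of size one fall under Corollary \ref{dichotomy}(b).

\begin{remark}\label{bounds}
The generalized Bayes bound of \cite[Section 7]{cg} reads
\[
\lp_t(A)\ge\sum_{j=1}^m\lp^B_{t-1}(A\mid E_j)\big[\beta_t\lp_{t-1}(E_j)+(1-\beta_t)e_{t,j}\big].
\]
By Proposition \ref{conv}, the right side tends to $\sum_j\lp_\infty(A_j)$, so the slack tends to $d_\infty(A)$. If $S=\infty$, the bound is therefore almost surely asymptotically exact for all events and all priors, convex or not. If $S<\infty$, convexity is not enough (Section \ref{contam}), and Corollary \ref{dichotomy}(b) gives the additional condition that is necessary and sufficient.
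\end{remark}

With one observation per update, dependence is lost at a polynomial rate. The exponent depends on neither the prior nor the law of the data.

\begin{theorem}\label{rate}
There is $\alpha>0$, depending only on $\Omega$ and $\mathcal E$, such that if $n_t=n_1+t-1$ and $\beta_t\to0$, then $t^\alpha\max_Ad_t(A)\to0$ almost surely.
\end{theorem}

\section{Two examples}\label{examples}

\subsection{A contaminated prior}\label{contam}

Let every cell have two points, let $A$ contain one point of each cell, and let $q_j=1/m$. Let $U$ be uniform on $\Omega$, fix $\eta\in(0,1)$, and let $\K_0$ consist of the measures $(1-\eta)U+\eta R$, with $R$ an arbitrary probability measure. This is the core of a convex lower probability. For its elements,
\[
P(A\mid E_j)\ge\frac{1-\eta}{2\,[1-\eta+m\eta R(E_j)]},
\]
with equality if and only if $R(A_j)=0$. By Jensen's inequality, the average of $P(A\mid E_j)$ over $j$ is smallest when $R$ is uniform on $A^c$. A single term is smallest when $R(E_j\setminus A)=1$. Hence
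\[
\underline J(A)=\frac{1-\eta}2,\qquad\underline L(A)=\frac{1-\eta}{2(1-\eta+m\eta)},
\]
and the same values hold for $A^c$. Taking $m=20$ and $\eta=0.05$, Corollaries \ref{dichotomy} and \ref{schedules} give Example \ref{hospitals}. When $S=\infty$, the agent ends up acting as if the whole contamination could be placed in every cell at once. For large $m$ their interval for $A$ is almost vacuous. Since $\underline J(A)>\underline L(A)$, in the case $S<\infty$ of Corollary \ref{dichotomy} the limit stays strictly above $\underline L(A)$.

\subsection{An exact formula on four states}

Let $E_j=\{\omega_j,\omega_j'\}$, $j=1,2$, and $A=\{\omega_1,\omega_2\}$. Suppose that all elements of $\K_0$ have marginal $p_0$. Then $T_t$ multiplies the masses in $E_j$ by $\lambda_{t,j}=p_{t,j}/p_{t-1,j}$.

In the coordinates $u_j=P(\{\omega_j\})-\lp_{t-1}(\{\omega_j\})$, the set $\K_{t-1}$ is cut out by half-planes with normals in $\{0,\pm1\}^2$. No such normal lies strictly between $(1,0)$ and $(1,1)$, so one vertex minimizes both $u_1$ and $u_1+u_2$. That vertex is $(0,d_{t-1}(A))$. Likewise $(d_{t-1}(A),0)$ is a vertex. Minimizing $\lambda_{t,1}u_1+\lambda_{t,2}u_2$ gives $d_t(A)=d_{t-1}(A)\min(\lambda_{t,1},\lambda_{t,2})$. Since $\min(x,y)=\sqrt{xy}\,\exp(-|\log(x/y)|/2)$, we get
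\[
d_\infty(A)=d_0(A)\sqrt{\frac{q_1q_2}{p_{0,1}p_{0,2}}}\;
\exp\bigg(-\frac12\sum_{t\ge1}\Big|\log\frac{p_{t,1}}{p_{t,2}}-\log\frac{p_{t-1,1}}{p_{t-1,2}}\Big|\bigg).
\]
The gap decays exponentially in the distance travelled by the log-odds.

Suppose now that $\beta_t=0$, that $\tau=1$, and that later batches have size one. The smaller factor is then always $n_{t-1}/n_t$, so $d_t(A)=d_1(A)\,n_1/n_t$ whatever the data. Hence a polynomial rate is the best possible in Theorem \ref{rate}.

\section{Conclusion}\label{concl}

An agent who stores only a lower probability pays for the distance travelled by their cell probabilities. When that distance is infinite, the sampling noise removes all dependence between cells, although the data say nothing about it. Batches of size $(\log t)^{a}$ with $a>2$ keep the distance finite, and so does the confidence index of \cite{cg}.

Three questions remain open. When $S<\infty$ we have determined which gaps survive, but we have computed their size only on four states. We do not know whether a converse like Theorem \ref{converse} holds without (C). Finally, we do not know how the best exponent in Theorem \ref{rate} depends on the partition.

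\appendix
\section{Proofs}\label{proofs}

We identify measures and functions on $\Omega$ with vectors in $\R^\Omega$, and write $\I_A$ for the indicator of $A$. Put
\[
B_0:=1,\qquad B_t:=\beta_1\cdots\beta_t,\qquad\varepsilon_t:=B_{t-1}-B_t=(1-\beta_t)B_{t-1}.
\]
By (A2), $B_t\to0$ and $\sum_{t>s}\varepsilon_t=B_s$. Let $\kappa>0$ be a common lower bound for all $e_{t,j}$, $p_{0,j}$ and $\lp_0(E_j)$. Set $p_\infty:=q$ and
\[
\lambda_{t,j}:=\frac{p_{t,j}}{p_{t-1,j}}=\beta_t+(1-\beta_t)\frac{e_{t,j}}{p_{t-1,j}}.
\]
For $t\le\infty$, let $N_t$ be the diagonal map on $\R^\Omega$ that divides the coordinates in $E_j$ by $p_{t,j}$.

\begin{lemma}\label{basic}
\emph{(a)} We have $p_t\to q$. For $P\in\K_t$, both $P(E_j)$ and $p_{t,j}$ are at least $\kappa$, and $|P(E_j)-p_{t,j}|\le B_t$.

\emph{(b)} For $P\in\K_{t-1}$, $\|N_tT_tP-N_{t-1}P\|_1\le\varepsilon_t/\kappa^2$.

\emph{(c)} The relation $\sim$ does not depend on $p_0$.
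\end{lemma}

\begin{proof}
(a) For $t>s$ we have $\|p_t-q\|_\infty\le\beta_{s+1}\cdots\beta_t+\sup_{r>s}\|e_r-q\|_\infty$, so $p_t\to q$. The numbers $\lp_t(E_j)$, $\up_t(E_j)$ and $p_{t,j}$ all obey the recursion $x\mapsto\beta_tx+(1-\beta_t)e_{t,j}$. The other claims follow by induction.

(b), (c) If $|x-p_{t-1,j}|\le B_{t-1}$, then
\begin{equation}\label{ratio}
\bigg|\frac{\beta_tx+(1-\beta_t)e_{t,j}}{p_{t,j}}-\frac{x}{p_{t-1,j}}\bigg|
=\frac{(1-\beta_t)e_{t,j}\,|x-p_{t-1,j}|}{p_{t,j}\,p_{t-1,j}}\le\frac{\varepsilon_te_{t,j}}{\kappa^2}.
\end{equation}
On $E_j$, both $N_tT_tP$ and $N_{t-1}P$ are multiples of $P(\cdot\mid E_j)$. Taking $x=P(E_j)$ and summing over $j$ gives (b). If $(p'_t)$ is another marginal path, then \eqref{ratio} with $x=p'_{t-1,j}$ shows that $p'_{t,j}/p_{t,j}$ is BV. Its limit is $1$, which gives (c).
\end{proof}

\begin{proof}[Proof of Proposition \ref{conv}]
For $f\in\R^\Omega$ let $h_t(f):=\min_{P\in\K_t}\langle N_tP,f\rangle$. The minimum defining $h_{t-1}(f)$ is attained at an extreme point $P$, and $T_tP\in\K_t$. By Lemma \ref{basic}(b),
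\[
h_t(f)\le h_{t-1}(f)+\varepsilon_t\|f\|_\infty/\kappa^2 .
\]
A bounded sequence with summable upward increments is BV. Therefore
\begin{equation}\label{hBV}
(h_t(f))_t\ \text{ is BV for every }f\in\R^\Omega.
\end{equation}
In particular the support functions of the uniformly bounded convex compact sets $N_t\K_t$ converge pointwise, so these sets converge in the Hausdorff metric. Hence $\K_t$ converges to a convex compact set $\K_\infty$, and $\lp_t$ converges to its lower envelope $\lp_\infty$.

Clearly $\K_\infty\subset\core(\lp_\infty)$. For the reverse inclusion we use Hoffman's bound \cite{hoffman}: the distance from a point to a nonempty polyhedron is at most a constant, depending only on the constraint matrix, times the largest violation of a constraint. So each $P\in\core(\lp_\infty)$ is within $O(\max_A|\lp_t(A)-\lp_\infty(A)|)$ of $\K_t$, and thus lies in $\K_\infty$. The marginal of $\K_\infty$ is $q$ by Lemma \ref{basic}(a).

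Finally, for $P\in\K_{t-1}$,
\[
T_tP(A_j)=P(A_j)\Big[\beta_t+(1-\beta_t)\frac{e_{t,j}}{P(E_j)}\Big]\ge\lp_{t-1}(A_j)\,\frac{\up_t(E_j)}{\up_{t-1}(E_j)}.
\]
So $\lp_t(A_j)/\up_t(E_j)$ is nondecreasing in $t$. Letting $t\to\infty$ and using $d_\infty(A)\ge0$ gives the stated bound.
\end{proof}

Theorem \ref{split} needs two lemmas on the geometry of an arbitrary core $\K=\core(\lp)$. Let
\[
F_A=F_A(\K):=\{P\in\K:P(A)=\lp(A)\},
\]
which is a nonempty face. For a nonempty face $F$, let $\mathcal U_F$ be the space of those $f\in\R^\Omega$ for which $\langle P,f\rangle$ is constant on $F$. The affine hull of a face of a polytope is cut out by the constraints that are tight on that face. Hence
\begin{equation}\label{span}
\mathcal U_F=\operatorname{span}\{\I_A:F\subset F_A\}.
\end{equation}
Remove from $\R^\Omega$ the finitely many hyperplanes that are spanned by indicators, and call the connected components of the remainder \emph{chambers}. The chambers do not depend on $\K$. The first lemma, a standard device, uses them to label the vertices of all cores at once.

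\begin{lemma}\label{chambers}
For each chamber $\Gamma$ there is a vertex $v_\Gamma(\K)$ that is the unique minimizer of $\langle\cdot,f\rangle$ on $\K$ for all $f\in\Gamma$. The vertices of $F_A$ are exactly the points $v_\Gamma(\K)$ with $\I_A\in\overline\Gamma$.
\end{lemma}

\begin{proof}
If the minimizers of $f$ form a face $F$ of positive dimension, then $f\in\mathcal U_F\ne\R^\Omega$. By \eqref{span}, $f$ then lies in a hyperplane spanned by indicators. So on a chamber the minimizer is unique, hence locally constant, hence constant.

If $\I_A\in\overline\Gamma$, then $v_\Gamma(\K)\in F_A$ by continuity. Conversely, let $v$ be a vertex of $F_A$, and let $O$ be the nonempty open cone of those $f$ whose unique minimizer is $v$. We have $\I_A+O\subset O$, so $\I_A\in\overline O$. The chambers are finitely many and their union is dense, so $\I_A\in\overline{O\cap\Gamma}$ for some $\Gamma$. For this chamber, $v_\Gamma(\K)=v$.
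\end{proof}

The second lemma says that a core splits unless its faces tie the cells together. For vertices $P,P'$ of $F_A$, put
\[
a(A,P,P'):=\big(P(A_j)-P'(A_j)\big)_{j=1}^m\in\R^m .
\]

\begin{lemma}\label{blocks}
There is a partition $\Pi$ along which $\K$ splits, and such that for each $I\in\Pi$ the vectors $a(A,P,P')$ with $A\subset E_I$ span a space of dimension $\#I-1$.
\end{lemma}

\begin{proof}
Let $\mathcal V\subset\R^m$ be the span of all the vectors $a(A,P,P')$. Put $i$ and $j$ in the same block of $\Pi$ if $\xi_i=\xi_j$ for all $\xi\in\mathcal V^\perp$. A real vector space is not a finite union of proper subspaces, so some $\xi\in\mathcal V^\perp$ takes distinct values on distinct blocks. Regard $\xi$ as the function on $\Omega$ that equals $\xi_j$ on $E_j$.

The condition $\xi\perp\mathcal V$ says that $\xi\,\I_A\in\mathcal U_{F_A}$ for every $A$. If $F\subset F_A$, then $\mathcal U_{F_A}\subset\mathcal U_F$. So by \eqref{span}, multiplication by $\xi$ maps every $\mathcal U_F$ into itself. Each $\I_{E_I}$, $I\in\Pi$, is a polynomial in $\xi$, so multiplication by $\I_{E_I}$ does too. Hence every $\mathcal U_F$ is spanned by functions that are each supported in a single $E_I$.

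Taking $F=\K$, we see that the affine hull of $\K$ is defined by equations that each involve a single $E_I$. If $F$ is a facet, choose $g\in\mathcal U_F\setminus\mathcal U_\K$ supported in a single $E_I$. On the affine hull of $\K$, the function $\langle\cdot,g\rangle$ is nonconstant, and it is constant on $F$. So the inequality of this facet can be written with $g$ or $-g$. Thus $\K$ is described by constraints that each involve a single $E_I$, and so it splits along $\Pi$.

Splitting implies $F_A\subset F_{A_I}$ for $I\in\Pi$, since otherwise we could decrease $P(A)$ by changing $P$ on $E_I$ alone. So $P(A_I)$ is constant on $F_A$, and the indicator vector of $I$ lies in $\mathcal V^\perp$. By the definition of $\Pi$, these indicator vectors span $\mathcal V^\perp$. Therefore
\[
\mathcal V=\Big\{a\in\R^m:\sum_{j\in I}a_j=0\text{ for all }I\in\Pi\Big\}.
\]
The projection of $\mathcal V$ on the coordinates in $I$ has dimension $\#I-1$. It is spanned by the projections of the vectors $a(A,P,P')$, which are the vectors $a(A_I,P,P')$.
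\end{proof}

\begin{proof}[Proof of Theorem \ref{split}]
We first show that the normalized vertices of $\K_t$ are BV. We then recover the odds within each block of $\K_\infty$ from those vertices.

For a chamber $\Gamma$ and $t\le\infty$, put $y_t^\Gamma:=N_tv_\Gamma(\K_t)$. Suppose $N_\infty f\in\Gamma$. Then $N_tf\in\Gamma$ for all large $t$. Since $\langle N_tP,f\rangle=\langle P,N_tf\rangle$, we get $\langle y_t^\Gamma,f\rangle=h_t(f)$ for all large $t$ and for $t=\infty$. Such $f$ form a nonempty open set, which contains a basis of $\R^\Omega$. By \eqref{hBV} and Proposition \ref{conv},
\begin{equation}\label{yBV}
(y_t^\Gamma)_t\ \text{ is BV and converges to }y_\infty^\Gamma.
\end{equation}

Apply Lemma \ref{blocks} to the core $\K_\infty$, and take $I\in\Pi$ with $r:=\#I-1\ge1$. By Lemmas \ref{chambers} and \ref{blocks}, for $k=1,\dots,r$ there are events $A^k\subset E_I$ and chambers $\Gamma_k,\Gamma_k'$, whose closures contain $\I_{A^k}$, such that the vectors
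\[
a_t^k:=\Big(y_t^{\Gamma_k}(A^k_j)-y_t^{\Gamma'_k}(A^k_j)\Big)_{j\in I},\qquad k=1,\dots,r,
\]
are linearly independent at $t=\infty$. Indeed, at $t=\infty$ they are the vectors of Lemma \ref{blocks} with coordinate $j$ divided by $q_j$. For every $t\le\infty$, both $v_{\Gamma_k}(\K_t)$ and $v_{\Gamma_k'}(\K_t)$ lie in $F_{A^k}(\K_t)$, by Lemma \ref{chambers}. They therefore give $A^k$ the same probability, that is,
\[
\sum_{j\in I}a^k_{t,j}\,p_{t,j}=0 .
\]
Fix $i\in I$. Let $M_t$ be the square matrix whose rows are $a^1_t,\dots,a_t^r$ and the $i$-th unit vector of $\R^I$. Then
\[
M_t\,(p_{t,j}/p_{t,i})_{j\in I}=(0,\dots,0,1)^\top.
\]
The first $r$ rows of $M_\infty$ have a one-dimensional kernel, spanned by $(q_j)_{j\in I}$. Since $q_i\ne0$, the matrix $M_\infty$ is invertible. By \eqref{yBV}, $(M_t)$ is BV and tends to $M_\infty$. By Cramer's rule, $p_{t,j}/p_{t,i}$ is BV for all $j\in I$.

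Thus every block of $\Pi$ lies in a class of $\sim$. A set that splits along a partition also splits along any coarser one, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
Write $\ell_j:=\lp_0^B(A\mid E_j)$.

(a) Call $P\in\K_t$ a \emph{witness for $j$} if it minimizes $P(A_j)$ and maximizes $P(E_j\setminus A)$ over $\K_t$. A witness also minimizes $P(A\mid E_j)$. By (C), there is one at time $0$. If there is one at time $t-1$, then the witnesses form a nonempty face, so one of them, say $P^*$, is extreme. Now
\begin{align*}
T_tP(A_j)&=\beta_tP(A_j)+(1-\beta_t)e_{t,j}\,P(A\mid E_j),\\
T_tP(E_j\setminus A)&=\beta_tP(E_j\setminus A)+(1-\beta_t)e_{t,j}\,[1-P(A\mid E_j)].
\end{align*}
Over $\K_{t-1}$, the measure $P^*$ minimizes the first expression and maximizes the second. So $T_tP^*$ is a witness at time $t$, and it has the same conditional probabilities as $P^*$. By induction, $\lp_t^B(A\mid E_j)=\ell_j$ and
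\begin{equation}\label{cell}
\lp_t(A_j)=\beta_t\lp_{t-1}(A_j)+(1-\beta_t)e_{t,j}\ell_j .
\end{equation}
Proposition \ref{conv} gives the case $t=\infty$. Hence $\lp_\infty(A_j)=q_j\ell_j$, and (a) follows.

(b) For a class $I$ and $t\le\infty$, let $G_t(I)$ be the set of $P\in\K_t$ with $P(A\mid E_j)=\ell_j$ for all $j\in I$. By (a), the linear inequalities $P(A_j)\ge\ell_jP(E_j)$ hold on $\K_t$, so $G_t(I)$ is a face. If it is nonempty, it contains an extreme point, whose update lies in $G_{t+1}(I)$. By compactness, $G_0(I)\ne\emptyset$ thus implies $G_\infty(I)\neq\emptyset$. If this holds for every class, Theorem \ref{split} yields $P\in\K_\infty$ with $P(A)=\underline L(A)$. This proves sufficiency.

For necessity, suppose that $G_0(I)=\emptyset$ for some class $I$. Let $H:=\{j\in I:A_j\ne E_j\}$. The condition defining $G_0(I)$ is automatic for $j\in I\setminus H$, so $H\ne\emptyset$. By (A1), $\ell_j<1$ for $j\in H$. Steps with $\beta_t=1$ change neither $\K_t$ nor $p_t$, so after deleting them we may assume $\beta_1<1$. Put $\delta_t:=d_t(A_H)$. Superadditivity gives $d_\infty(A)\ge\delta_\infty$, so it is enough to show $\delta_\infty>0$.

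Fix $t$ and $P\in\K_{t-1}$. For $j\in H$ let
\[
u_j:=P(A_j)-\lp_{t-1}(A_j)\ge0,\qquad z_j:=P(A_j)-\ell_jP(E_j)\ge0 .
\]
Then $\sum_{j\in H}u_j\ge\delta_{t-1}$. If $P^*$ is a witness for $j$ at time $t-1$, then $P^*(A_j)=\ell_jP^*(E_j)$, and so
\[
z_j=(1-\ell_j)u_j+\ell_j\big[P^*(E_j\setminus A)-P(E_j\setminus A)\big]=u_j-\ell_j\big[P(E_j)-P^*(E_j)\big].
\]
It follows that
\begin{equation}\label{z}
z_j\ge(1-\ell_j)u_j\qquad\text{and}\qquad|z_j-u_j|\le2B_{t-1}.
\end{equation}
By \eqref{rec} and \eqref{cell},
\begin{equation}\label{delta}
\delta_t=\min_{P\in\ex\K_{t-1}}\ \sum_{j\in H}\Big[\beta_tu_j+(1-\beta_t)e_{t,j}\frac{z_j}{P(E_j)}\Big].
\end{equation}

We first show that $\delta_t$ is eventually much larger than $B_t$. Since $G_0(I)=\emptyset$, every $P\in\K_0$ has some $z_j>0$, so $\delta_1>0$. Let $c:=\kappa\min_{j\in H}(1-\ell_j)\in(0,1)$. By \eqref{delta} and the first part of \eqref{z},
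\[
\delta_t\ge[(1-c)\beta_t+c]\,\delta_{t-1}.
\]
So all $\delta_t$ are positive. The weighted AM--GM inequality gives $(1-c)\beta_t+c\ge\beta_t^{1-c}$, whence $\delta_t\ge\delta_1B_t^{1-c}$. Therefore
\begin{equation}\label{small}
B_t/\delta_t\to0 .
\end{equation}

Next, Lemma \ref{basic}(a) and the second part of \eqref{z} give
$|z_j/P(E_j)-u_j/p_{t-1,j}|\le3B_{t-1}/\kappa^2$. Inserting this in \eqref{delta}, we obtain
\begin{equation}\label{delta2}
\delta_t\ge\delta_{t-1}\min_{j\in H}\lambda_{t,j}-3\varepsilon_t/\kappa^2 .
\end{equation}
Let $\Lambda_t:=\prod_{s\le t}\min_{j\in H}\lambda_{s,j}$, and fix $i\in H$. Then $\Lambda_t\le p_{t,i}/p_{0,i}\le1/\kappa$, and
\[
\log\Lambda_t\ge\log\kappa-\sum_{j\in H}\sum_{s\ge1}|\log\lambda_{s,j}-\log\lambda_{s,i}| .
\]
The inner sum is the total variation of $\log(p_{s,j}/p_{s,i})$, which is finite because $i\sim j$. So $\Lambda_*:=\inf_t\Lambda_t>0$. Dividing \eqref{delta2} by $\Lambda_t$ and summing, we get for $t>s$
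\[
\frac{\delta_t}{\Lambda_t}\ge\kappa\,\delta_s-\frac{3B_s}{\kappa^2\Lambda_*}.
\]
By \eqref{small}, we can fix $s$ so that the right side is positive. Since $\Lambda_t\ge\Lambda_*$, we conclude that $\delta_\infty>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{countable}]
Let $\Omega=\{1,2\}\times\{+,-\}\times\{1,2,\dots\}$, with the cells given by the first coordinate. For a positive probability vector $p=(p_1,p_2)$, put
\[
P_p^\theta(j,\pm,k):=p_j\,2^{-k-1}(1\pm\theta),\qquad\mathcal S_p:=\{P_p^\theta:|\theta|\le1/2\}.
\]
We claim that the segment $\mathcal S_p$ is the core of its lower envelope. Write $P^\theta_p=P^0_p+\theta\mu$. Let $P$ be in the core, and put $\nu:=P-P_p^0$. If $\mu(A)=0$, the lower and upper probabilities of $A$ agree, so $\nu(A)=0$.

The events $\{(j,+,k),(j,-,k)\}$ give $\nu(j,+,k)=-\nu(j,-,k)=:\nu_{j,k}$. The events $\{(j,+,k)\}\cup\{(j,-,l):l>k\}$ give $\nu_{j,k}=\sum_{l>k}\nu_{j,l}$, and hence $\nu_{j,k}=2\nu_{j,k+1}$. So $\nu=\theta_j\mu$ on $E_j$, for some $\theta_j$. By binary expansion, there is an event $A$ with $\mu(A_1)=-\mu(A_2)=\min(p_1,p_2)/2$. This forces $\theta_1=\theta_2$. The lower probabilities of the singletons give $|\theta_1|\le1/2$, which proves the claim.

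Take $\K_0=\mathcal S_{p_0}$, which satisfies (A1) and (C). Since $T_tP^\theta_{p_{t-1}}=P^\theta_{p_t}$, the claim gives $\K_t=\mathcal S_{p_t}$ for all $t$. These sets converge to $\mathcal S_q$ in the Hausdorff metric of total variation. The limit is not rectangular, because $\theta$ must be the same in both cells.
\end{proof}

\begin{proof}[Proof of Theorem \ref{zeroone}]
Let $p_1:=\hat q_1$ and $p_t:=\beta_tp_{t-1}+(1-\beta_t)\hat q_t$ for $t\ge2$. Almost surely $p_t\to q$, so $p_t$ is eventually positive. By Lemma \ref{basic}(c), applied from a late enough time, we may use this path to compute $\sim$.

Define vectors $g_t,w_t\in\ell^2$ by $g_{t,k}:=\I(k\le n_t)/n_t$, $w_1:=g_1$ and $w_t:=\beta_tw_{t-1}+(1-\beta_t)g_t$. Then $p_{t,j}=\sum_kw_{t,k}\I(x_k=j)$ and $\sum_kw_{t,k}=1$. By induction,
\[
w_t-w_{t-1}=(1-\beta_t)(g_t-w_{t-1})=(1-\beta_t)\sum_{k=2}^t\Big(\prod_{l=k}^{t-1}\beta_l\Big)(g_k-g_{k-1}).
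\]
Since $\langle g_s,g_t\rangle=1/n_{\max(s,t)}$, the vectors $g_k-g_{k-1}$ are orthogonal, with norms $\gamma_k$. Hence $\|w_t-w_{t-1}\|_2=\sigma_t$. The increment $p_{t,j}-p_{t-1,j}$ therefore has mean zero and variance $q_j(1-q_j)\sigma_t^2$, and so
\begin{equation}\label{upper}
\E|p_{t,j}-p_{t-1,j}|\le\sigma_t .
\end{equation}
If $S<\infty$, it follows that $(p_t)$ is almost surely BV, and so are all the odds.

Now let $S=\infty$ and $i\ne j$. The variables $\zeta_k:=\I(x_k=i)/q_i-\I(x_k=j)/q_j$ are i.i.d., bounded, centered and nondegenerate. Put
\[
Y_t:=\frac{p_{t,i}}{q_i}-\frac{p_{t,j}}{q_j}=\sum_kw_{t,k}\zeta_k,\qquad
Z_t:=\sum_{s=2}^t|Y_s-Y_{s-1}|,\qquad S_t:=\sum_{s=2}^t\sigma_s .
\]
The increment $\Delta=Y_s-Y_{s-1}$ satisfies $\E\Delta^2=\sigma_s^2\,\E\zeta_1^2$ and $\E\Delta^4\le3\sigma_s^4\,\E\zeta_1^4$. By H\"older's inequality, $\E\Delta^2\le(\E|\Delta|)^{2/3}(\E\Delta^4)^{1/3}$. So $\E Z_t\ge cS_t$, with $c>0$ depending only on $q$.

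We next bound the variance of $Z_t$. Fix $k$. As $t$ grows, $g_{t,k}$ is first zero, then jumps to a value at most $1/k$, and then decreases. Also, $w_{t,k}$ lies between $w_{t-1,k}$ and $g_{t,k}$. If $w_{t,k}<w_{t-1,k}$, then $w_{t,k}\ge g_{t,k}\ge g_{t+1,k}$, and by induction the sequence never increases again. So $t\mapsto w_{t,k}$ is unimodal with values in $[0,1/k]$, and its total variation is at most $2/k$. Changing $x_k$ therefore changes $Z_t$ by at most $c_k:=4\|\zeta_1\|_\infty/k$. A function of independent variables with such bounded differences has variance at most $\frac14\sum_kc_k^2$ \cite[Corollary 3.2]{blm}. So $\operatorname{Var}Z_t$ is bounded in $t$, and Chebyshev's inequality gives
\begin{equation}\label{lower}
\Pr(Z_t\ge cS_t/2)\to1 .
\end{equation}

Let $G$ be the event that $i\sim j$. Put $r_t:=q_jp_{t,i}/(q_ip_{t,j})$, so that $r_t\to1$ and $Y_t=(r_t-1)p_{t,j}/q_j$. For large $t$,
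\[
q_j|Y_t-Y_{t-1}|\le|r_t-r_{t-1}|+|r_{t-1}-1|\,|p_{t,j}-p_{t-1,j}| .
\]
On $G$ the first term on the right is summable. With $V_t:=\sum_{s=2}^t|p_{s,j}-p_{s-1,j}|$, it follows that $Z_t/(S_t+V_t)\to0$ almost surely on $G$. By \eqref{upper}, $V_t/S_t$ is bounded in probability. So $\I_G\,Z_t/S_t\to0$ in probability, and \eqref{lower} forces $\Pr(G)=0$. Rectangularity now follows from Theorem \ref{split}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{dichotomy}]
On the event $\{\tau=1\}$, (A3) holds almost surely, so Theorem \ref{converse} applies to $\lp_0$. If the classes are singletons, the condition in Theorem \ref{converse}(b) always holds. If there is a single class, that condition is equivalent to $\underline J(A)=\underline L(A)$, since all $q_j$ are positive. Theorem \ref{zeroone} says which case occurs.
\end{proof}

\begin{proof}[Proof of Corollary \ref{schedules}]
(a) We have
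\[
(1-\beta_t)\gamma_t\le\sigma_t\le(1-\beta_t)\sum_{k=2}^t\gamma_k\prod_{l=k}^{t-1}\beta_l .
\]
By telescoping, $\sum_{t\ge k}(1-\beta_t)\prod_{l=k}^{t-1}\beta_l\le1$. So $\sum_t(1-\beta_t)\gamma_t\le S\le\sum_t\gamma_t$, which proves the first claim. If $n_t-n_{t-1}\asymp(\log t)^a$, then $n_t\asymp t(\log t)^a$ and $\gamma_t\asymp t^{-1}(\log t)^{-a/2}$. This gives the second.

(b) The weights are positive and their product $C_0/C_t$ tends to zero, so (A2) holds. Let $b_t:=n_t-n_{t-1}$. Then
\[
\sigma_t=\frac{b_t}{C_tC_{t-1}}\Big(\sum_{k=2}^tC_{k-1}^2\gamma_k^2\Big)^{1/2}.
\]
We have $C_{k-1}\le(1+C_0)n_{k-1}$ and $n_{k-1}^2\gamma_k^2=n_{k-1}b_k/n_k\le\min(b_k,n_{k-1})$. Using $b_k$ for $k<t$ and $n_{t-1}$ for $k=t$, the sum is at most $2(1+C_0)^2C_{t-1}$. Hence
\[
\sigma_t\le\frac{\sqrt2\,(1+C_0)\,b_t}{C_t\sqrt{C_{t-1}}}\le2\sqrt2\,(1+C_0)\big(C_{t-1}^{-1/2}-C_t^{-1/2}\big),
\]
which is summable.
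\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
For a lower probability $\lp$, put
\[
D(\lp):=\sum_{A\subset\Omega}d(A),\qquad
W(\lp):=\sum_{A\subset\Omega}\Big[\lp(A)-\sum_{j=1}^m\min_{P\in F_A}P(A_j)\Big].
\]
Each bracket is nonnegative, and it vanishes only if every $P(A_j)$ is constant on $F_A$. So if $W=0$, all the vectors $a(A,P,P')$ vanish. By Lemma \ref{blocks} the core is then rectangular, and $D=0$.

The lower probabilities on $\Omega$ form a polytope. Indeed, they are the image, under $(P^A)_A\mapsto(P^A(A))_A$, of the polytope of families of probability measures with $P^{A'}(A)\ge P^A(A)$ for all $A,A'$. Each $\min_{P\in F_A}P(A_j)$ is the value of a feasible, bounded linear program whose right-hand side is affine in $\lp$. By duality it is a maximum of finitely many affine functions of $\lp$. So the lower probabilities are a finite union of polytopes, on each of which both $D$ and $W$ are affine. Choose $\alpha>0$ so that $W\ge3\alpha D$ at their finitely many vertices. Then
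\begin{equation}\label{error}
W(\lp)\ge3\alpha D(\lp)\qquad\text{for every lower probability }\lp.
\end{equation}

Write $D_t=D(\lp_t)$ and $W_t=W(\lp_t)$, and let $\mathcal F_t$ be generated by $x_1,\dots,x_{n_t}$. Fix a data sequence with $\hat q_t\to q$. Define $p_t$, $\kappa$ and $\varepsilon_t$ for the recursion started at time $\tau-1$, keeping the original time index. The error terms below may depend on this data sequence. Since $\beta_t\to0$, $\varepsilon_t$ decays faster than any power of $t$.

The vector $\rho_t:=\hat q_t-p_t$ satisfies $\rho_t=\beta_t(\hat q_t-\hat q_{t-1}+\rho_{t-1})$. So
\[
n_t\|\rho_t\|_\infty\le\beta_t\big(1+2n_{t-1}\|\rho_{t-1}\|_\infty\big),
\]
and $\rho_t=o(1/t)$. Keep the data up to time $t-1$ fixed, and consider each possible value $i$ of the next observation. From $p_t-p_{t-1}=(1-\beta_t)(\hat q_t-\hat q_{t-1}+\rho_{t-1})$ we get
\[
\lambda_{t,j}=1+\frac1t\Big(\frac{\I(j=i)}{q_j}-1+o(1)\Big).
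\]
For $P\in\K_{t-1}$, whatever the value of $i$,
\[
|T_tP(A_j)-\lambda_{t,j}P(A_j)|=(1-\beta_t)e_{t,j}\,P(A\mid E_j)\,\frac{|P(E_j)-p_{t-1,j}|}{p_{t-1,j}}\le\frac{\varepsilon_t}\kappa .
\]
Hence, for every extreme point $P$ of $\K_{t-1}$,
\[
d_t(A)\le\sum_{j=1}^m\lambda_{t,j}\big[P(A_j)-\lp_{t-1}(A_j)\big]+2m\varepsilon_t/\kappa .
\]
Choose for $P$ a vertex of $F_A(\K_{t-1})$ that minimizes $P(A_i)$. The brackets are nonnegative and add up to $d_{t-1}(A)$. So, when the next observation is $i$,
\[
d_t(A)\le\Big(1-\frac{1+o(1)}t\Big)d_{t-1}(A)+\frac1{tq_i}\Big[\min_{P\in F_A(\K_{t-1})}P(A_i)-\lp_{t-1}(A_i)\Big]+O(\varepsilon_t).
\]
Average over $i$ with weights $q_i$, and sum over $A$. By \eqref{error}, for all large $t$,
\[
\E[D_t\mid\mathcal F_{t-1}]\le\Big(1+\frac{o(1)}t\Big)D_{t-1}-\frac{W_{t-1}}t+O(\varepsilon_t)\le\Big(1-\frac{2\alpha}t\Big)D_{t-1}+O(\varepsilon_t).
\]
Thus $U_t:=t^{3\alpha/2}D_t$ satisfies $\sum_t\big(\E[U_t\mid\mathcal F_{t-1}]-U_{t-1}\big)^+<\infty$ almost surely. By the Robbins--Siegmund theorem \cite{rs}, a nonnegative, integrable, adapted sequence with this property converges almost surely to a finite limit. Hence $t^\alpha D_t\to0$ almost surely.
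\end{proof}

\end{document}
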